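\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\diam}{\operatorname{diam}_{\mathrm{pr}}}
\newcommand{\dpr}{d_{\mathrm{pr}}}
\newcommand{\Chat}{\widehat{\mathfrak C}}
\newcommand{\Khat}{\widehat{\mathcal K}}

\title{A Short Proof of Minimax Physical-Support Resolution:\\
Symmetric Likelihoods and a Barycentric Cubic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
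Suppose that a dictionary is learned from $N$ unlabelled sparse mixtures and
contains a block of atoms at mutual distance of order $s$. Peng proved that
honest confidence sets for the rays active in a new signal obey a three-gate
lower bound. Once the two test gates are open, their minimax diameter is of
order $s\wedge(\sqrt N\,s^2)^{-1}$.

We give a short, self-contained proof for the same parameter class and the
same procedure. The lower bound comes from a second-order Taylor expansion of
the log-density, whose coefficients never have to be computed. The upper bound
comes from summing a product of three barycentric coordinates over two
simplices. The same two estimates also give Peng's all-pair Hellinger and
Kullback--Leibler equivalence, the cubic orientation score, and the
order-$s^6$ efficient information.
\end{abstract}

\section{Introduction}

Uncertainty in a learned dictionary limits what can be said about the atoms
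present in a new signal. Peng \cite{Peng} determined this limit for a coherent
block of width $s$. There are $N$ training signals and $T$ replicates of a
test signal. The test signal has $r$ active coefficients of size at least
$\beta_-$ and noise level at most $\sigma_+$. Three quantities govern the
problem:
\begin{equation}\label{eq:gates}
I_G=\frac{Tr^2\beta_-^2}{\sigma_+^2},\qquad
I_S=\frac{T\beta_-^2s^2}{\sigma_+^2},\qquad
I_D=Ns^6 .
\end{equation}
The worst-case diameter of an honest confidence set is at least of order $1$
when $I_G$ is small, and at least of order $s$ when $I_S$ is small. When both
are large, the optimal diameter is of order $s(1\wedge I_D^{-1/2})$. This is
the main theorem of \cite{Peng}, restated below as Theorem~\ref{thm:main}.

The difficulty lies in the training experiment. One must show that rotating
the block changes the training law by only $O(s^3)$. One must also show that
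an error $\epsilon$ in the training moments moves the atoms by only
$O(\epsilon/s^2)$.

\paragraph{Contributions.}
The theorems are Peng's. Our contribution is a direct proof of these two
facts.
\begin{enumerate}[leftmargin=*,label=\textbf{C\arabic*.}]
\item We bound the log-likelihood ratio pointwise, using only smoothness and
permutation symmetry. One argument covers all pairs of parameters and both
code laws.
\item We match two simplices with one explicit cubic polynomial. The bound is
global, so the simplices need not be close beforehand.
\item We read the separated atom from one block of the fourth cumulant, where
the coherent atoms are negligible. No joint linear system has to be inverted.
\end{enumerate}

Sections~\ref{sec:thought} and~\ref{sec:related} present the geometric idea
and earlier work. Sections~\ref{sec:problem}--\ref{sec:results} give the
model, the procedure and the statements, and Section~\ref{sec:why} explains
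the exponents. Appendix~\ref{app:main} is the entire proof of the main
theorem. Appendix~\ref{app:geometry} derives the finer training geometry,
which that proof does not use.

\section{A two-simplex thought experiment}\label{sec:thought}

Take a regular tetrahedron and a rotated copy with the same centre. Every
quadratic polynomial has the same sum over the two vertex sets, so quadratics
cannot detect the rotation.

Now choose two faces of the first tetrahedron and one face of the second. The
first two faces together contain all four vertices of their tetrahedron. The
third face misses exactly one vertex of the copy. The product of the three
face equations is therefore a cubic that vanishes at seven of the eight
vertices.

If the two vertex sets have nearly equal moments through order three, this
cubic must be small at the eighth vertex as well. That vertex then lies near
at least one of \emph{every two} face planes of the first tetrahedron. Hence
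it lies near all of those planes but one, which places it near a vertex.
Lemma~\ref{lem:match} is this argument with the scale $s$ recorded.

\section{Related work and problem boundary}\label{sec:related}

\subsection{The original argument versus the present one}

We take from \cite{Peng} the model, the procedure, the moment identities, the
coverage argument, the case analysis for the diameter, and the three
least-favourable pairs. These parts are elementary, and we prove them again.
The table lists what is replaced, with the numbers of the technical sections
of \cite{Peng}.
\begin{center}\small
\begin{tabular}{p{0.57\linewidth}p{0.34\linewidth}}
\toprule
In \cite{Peng} & Here\\
\midrule
Cubic density expansion, subset-aggregation table, cross-weight Gaussian
envelopes, separate near-noise, far-noise and unknown-$p$ arguments
(S1--S4, S9) & Symmetry of a quadratic Taylor polynomial
(\S\ref{app:lik})\\[3pt]
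Maxima and stabilizer of the simplex tensor, orbit differential, local
embedding, compactness, whitening (S5) & One test cubic
(\S\ref{app:match})\\[3pt]
Injectivity of a joint collapsed operator and its nonlinear secant (S8)
& One block of the fourth cumulant (\S\ref{app:mom})\\[3pt]
Arsenin--Kunugui theorem and median of means (S11, S13)
& Closed projections and Chebyshev's inequality\\
\bottomrule
\end{tabular}
\end{center}

The sequel \cite{Peng2} restates the theory for Bernoulli--Gaussian codes and
adds a computational method. The outline of its supplement lists the same
stages of proof. The preprint \cite{BG} announces separation-dependent minimax
rates, confidence sets, and an adaptive estimator based on empirical cosine
means, for Bernoulli--Gaussian dictionaries that may be overcomplete or rank
deficient. We compare with it only at the level of those announced results.
The theorem treated here concerns a specified second- and fourth-moment
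procedure and includes the two test gates.

\subsection{General moment methods versus one test cubic}

Testing a difference of atomic measures against interpolating polynomials is
an established technique for mixtures \cite{WY,NLRH}. So is comparing
statistical distances with moment differences \cite{DWYZ}. That three moments
determine a simplex is a case of Jennrich's uniqueness theorem
\cite{Harshman}, and robust uniqueness theorems for tensors are known
\cite{BCV}. Our cubic is an affine form of the familiar contraction of a
tensor against dual vectors. Taking two factors from one simplex and the third
from the other gives the required linear bound at once.

\subsection{Likelihood series versus a quadratic truncation}

In orbit recovery, the first unmatched moment sets the order of the divergence
\cite{BRW}. Log-likelihoods have been expanded in invariant polynomials and in
moments in \cite{FSWW,KB}. We borrow that viewpoint, but need only the terms
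of degree at most two and a gradient bound on the remainder. No result cited
in this section is used in our proofs.

\section{Problem formulation and physical target}\label{sec:problem}

Norms are Euclidean or Frobenius, and $P_v=vv^\top$. For a quantity $X$
evaluated at two parameters we write $\Delta X=X-X'$.

\subsection{The coherent block and the anchor}

Fix $q\ge4$, $n=q+1$ and $2\le r\le q-1$. Let $u\in\R^q$ and
$e_1\in U=u^\perp$ be unit vectors. Let $v_1,\dots,v_q\in U$ be unit vectors
with $v_i^\top v_j=-1/(q-1)$ for $i\ne j$, so that $\sum_jv_j=0$ and
$\sum_jv_jv_j^\top=\frac q{q-1}I_U$. Put
\[
w(z)=\sqrt{1-\|z\|^2},\qquad d(z)=w(z)u+z,\qquad a_0=(u+e_1)/\sqrt2 .
\]
A dictionary has $q$ \emph{children} $d_j=d(z_j)$, where $z_j=b+Lv_j\in U$,
and a unit \emph{anchor} $d_n=a$ with $a^\top a_0\ge0$. The \emph{shell} at a
known scale $s\in(0,s_0]$ is defined by
\begin{equation}\label{eq:shell}
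\max_{j\le q}\|z_j\|\le C_0s,\qquad
\kappa_-s\le\sigma_{\min}(L)\le\sigma_{\max}(L)\le\kappa_+s,\qquad
\|P_a-P_{a_0}\|\le C_as .
\end{equation}

\subsection{Training and test experiments}

Each of the independent training signals $Y_1,\dots,Y_N$ has a hidden active
set $J\subseteq[n]$, of size $K$. Given $J$, the signal is centred Gaussian
with covariance
\[
V_J=\nu I_q+\lambda_K\sum_{j\in J}d_jd_j^\top,\qquad \nu\in[\nu_-,\nu_+],
\]
where the code variances $\lambda_k\ge0$ are fixed. Define
\[
\Lambda_1=\frac{\E\lambda_KK}{n},\qquad
\Lambda_2=\frac{\E\lambda_K^2K(K-1)}{n(n-1)},\qquad
\Lambda=\frac{\E\lambda_K^2K(n-K)}{n(n-1)} .
\]
We treat two code laws together.
\begin{itemize}
\item \emph{Bernoulli--Gaussian:} $\lambda_k=1$, and atoms are active
independently with unknown probability $p\in[p_-,p_+]\subset(0,1/2)$. Then
$\Lambda_1=p$, $\Lambda_2=p^2$ and $\Lambda=p(1-p)$.
\item \emph{Known exchangeable:} the law of $J$ is fixed and permutation
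invariant, with $\Lambda_1,\Lambda>0$. In this case $p$ is omitted throughout.
\end{itemize}
Write $\theta=(p,\nu,b,L,a)$, and let $f_\theta$ be the density of one
training signal.

The independent test sample $Z_1,\dots,Z_T$ is i.i.d.\
$\mathcal N(\mu,\sigma^2I_q)$ with $\sigma\in[\sigma_-,\sigma_+]$. Its mean
and the target $\vartheta$ take one of two forms:
\[
\begin{array}{lll}
\text{fine:}&\mu=\sum_{j\in S}x_jd_j,\quad S\in\binom{[q]}r,\
x_j\in[\beta_-,\beta_+],&\vartheta=(1,\{[d_j]:j\in S\});\\[3pt]
\text{separated:}&\mu=\gamma a,\quad\gamma\in[\gamma_-,\gamma_+],
&\vartheta=(0,\{[a]\}).
\end{array}
\]
Here $[v]$ is the line spanned by $v$. A full parameter $\xi$ consists of
$\theta$, $\sigma$, and either $(S,x)$ or $\gamma$. These parameters form a
compact space $\mathfrak P(s)$.

\subsection{The loss and the standing assumption}

For unit vectors let $\dpr([v],[v'])=\sqrt{1-(v^\top v')^2}$. The
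\emph{distance} between two targets is the Hausdorff $\dpr$-distance between
their sets of lines, and $\diam$ is the corresponding diameter. The topology
of the compact target space also distinguishes the marks $0$ and $1$. For unit
vectors with $v^\top v'\ge0$, and for $\|z\|,\|z'\|\le1/2$, we have
\begin{equation}\label{eq:elem}
\dpr\le\|v-v'\|\le\sqrt2\,\dpr=\|P_v-P_{v'}\|,\qquad
\|z-z'\|\le\|d(z)-d(z')\|\le2\|z-z'\| .
\end{equation}

\begin{assumption}[In force throughout]\label{ass}
The dimensions, positive shell constants, compact parameter intervals in
$(0,\infty)$, and levels $\alpha_D,\alpha_T\in(0,1)$ are fixed. So is a number
$\lambda_\star\in(\kappa_-,\kappa_+)\cap(0,C_0)$. The \emph{core} consists of
the dictionaries with $b=0$, $a=a_0$ and $L=\lambda_\star sR$, $R\in O(U)$.
Every fine mean $\mu$ of a core dictionary has
$a_0^\top\mu\in[\gamma_-,\gamma_+]$. Finally, $s_0$ is sufficiently small in
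terms of the fixed quantities.
\end{assumption}

We start with $s_0\le1$, $C_0s_0\le1/2$ and $C_as_0\le1/10$. Positive
constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on
the fixed quantities. They do not depend on $N,T,s$ or on further reductions
of $s_0$.

\section{The cross-dictionary confidence construction}\label{sec:method}

\subsection{The training region}

Let $M_2=\E YY^\top$ and $K_4=\E Y^{\otimes4}-3M_2^{\odot2}$, where
$A^{\odot2}$ is the symmetric tensor with quartic form $(x^\top Ax)^2$. Take
any Borel estimators $\widehat M_2,\widehat K_4$ and deterministic radii,
possibly infinite, such that
\[
\Khat=\{\theta:\|\widehat M_2-M_2(\theta)\|\le\epsilon_{2,N},\
\|\widehat K_4-K_4(\theta)\|\le\epsilon_{K,N}\}
\]
satisfies $\Pp_\theta(\theta\in\Khat)\ge1-\alpha_D$ for every $\theta$. Put
$\epsilon_N=(\epsilon_{2,N}^2+\epsilon_{K,N}^2)^{1/2}$. Call the radii
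\emph{root-$N$} if $\epsilon_N\le CN^{-1/2}$ for all $N\ge N_0$, with $N_0$
fixed. This includes the median-of-means choice in \cite{Peng}.

Ordinary sample moments already give root-$N$ radii. The eighth moments of $Y$
are uniformly bounded. By Chebyshev's inequality, the second and fourth sample
moments are within $CN^{-1/2}$ of their means with probability at least
$1-\alpha_D$. The map $(A,B)\mapsto B-3A^{\odot2}$ is Lipschitz on bounded
sets, so the same holds for the sample cumulant.

\subsection{The reported set}

Let $\bar Z$ be the test average, let $\chi^2$ be the $(1-\alpha_T)$-quantile
of the $\chi^2_q$ law, and put $\tau=\sigma_+\sqrt{\chi^2/T}$. Call
$\xi\in\mathfrak P(s)$ \emph{retained} if $\theta\in\Khat$ and
$\|\bar Z-\mu(\xi)\|\le\tau$. Peng's correspondence is
\[
\Chat=\{\vartheta(\xi):\xi\text{ is retained}\},
\]
replaced by a fixed singleton when nothing is retained.

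\section{Main results}\label{sec:results}

\subsection{Training geometry from two estimates}

For two training parameters in the shell, define
\begin{gather}
B_k=\sum_{j=1}^qz_j^{\otimes k},\qquad
\rho=\min_{\pi\in\mathfrak S_q}\max_{j\le q}\|z_j-z'_{\pi(j)}\|,\notag\\
\delta=|\Delta p|+|\Delta\nu|+\|\Delta a\|
+\|\Delta B_1\|+\|\Delta B_2\|+s^2\rho .\label{eq:delta}
\end{gather}
Relabelling the children replaces $L$ by $L\Pi_\pi$, where $\Pi_\pi\in O(U)$
sends $v_j$ to $v_{\pi(j)}$. This preserves the shell, $f_\theta$ and $B_k$.
It also preserves $\mu$ and $\vartheta$ if $(S,x)$ is relabelled with them.
We may therefore assume that the identity permutation attains $\rho$.

\begin{proposition}[Likelihood and moment estimates]\label{prop:two}
For all $\theta,\theta'$ in the shell and all $y\in\R^q$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|\log f_\theta(y)-\log f_{\theta'}(y)|\le C(1+\|y\|^2)^3\delta$, and
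$\KL(f_\theta\|f_{\theta'})\le C\delta^2$;
\item $\delta\le C(\|\Delta M_2\|+\|\Delta K_4\|)$.
\end{enumerate}
\end{proposition}

Let $G_2=LL^\top$ and $G_3=\sum_j(Lv_j)^{\otimes3}$. Let $\delta_F$ be
Euclidean distance in the coordinates $(p,\nu,b,P_a,G_2,G_3)$, and let
$H^2=\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2$. For fixed $(p,\nu)$, write
$f_{s,R}$ for the density on the core and $f_0$ for its value at $s=0$.

\begin{theorem}[Training geometry; Theorem 6.1 of \cite{Peng}]
\label{thm:geometry}
For either code law:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $c\delta_F^2\le H^2\le\KL(f_\theta\|f_{\theta'})\le C\delta_F^2$ for all
pairs in the shell.
\item $\rho\le C(\|\Delta b\|+s^{-1}\|\Delta G_2\|+s^{-2}\|\Delta G_3\|)$.
\item For $f_{s,R}$ and $f_{s,R'}$ we have
$H^2\asymp\KL\asymp s^6\min_\pi\|R-R'\Pi_\pi\|^2$.
\item The model is differentiable in quadratic mean at interior points. At
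such a point write $L=sRG$, with $R$ orthogonal and $G$ positive definite. Let
$L_t=R(sG+tA)e^{t\Omega}$, with $A$ symmetric and $\Omega$ skew. The Fisher
information, minimized over $A$ and the velocities of $p,\nu,b,a$, is
$\asymp s^6\|\Omega\|^2$.
\item For skew $\Omega$ there is a function $g_{R,\Omega}$, independent of
$s$, with
\[
\partial_tf_{s,Re^{t\Omega}}\big|_{t=0}
=s^3g_{R,\Omega}+O_{L^2(f_0^{-1})}(s^4\|\Omega\|).
\]
It is nonzero whenever $\Omega\ne0$. For an exchangeable law with $\Lambda=0$,
it instead vanishes identically.
\end{enumerate}
\end{theorem}

\paragraph{What these results give.}
The main theorem needs only Proposition~\ref{prop:two}. Part (a) gives its
lower bound and part (b) its upper bound. Theorem~\ref{thm:geometry} shows
that these two estimates also capture the finer structure found in
\cite{Peng}.

\subsection{Coverage and three resolutions}

Put $\alpha=1-(1-\alpha_D)(1-\alpha_T)$.

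\begin{theorem}[Honest region; Theorem 6.3 of \cite{Peng}]\label{thm:honest}
The set $\Chat$ is nonempty, compact and Borel measurable. For every
$\xi\in\mathfrak P(s)$,
\begin{equation}\label{eq:cover}
\Pp_\xi\Bigl[\Pp_\xi\{\vartheta(\xi)\in\Chat\mid Y_1,\dots,Y_N\}
\ge1-\alpha_T\Bigr]\ge1-\alpha_D ,
\end{equation}
so its marginal coverage is at least $1-\alpha$. Any two members of $\Khat$
satisfy
\begin{equation}\label{eq:radius}
\max\{\rho,\|\Delta P_a\|\}\le\rho_N:=C(s\wedge\epsilon_N/s^2).
\end{equation}
There is a constant $c_D>0$ such that, for every realization,
\begin{equation}\label{eq:diam}
\diam(\Chat)\le2\rho_N+4C_0s\,\1\{2\tau\ge m_S\}+\1\{2\tau\ge m_G\},
\end{equation}
where $m_S=[\sqrt2c_D\beta_-s-2r\beta_+\rho_N]_+$ and $m_G=r\beta_-/2$.
\end{theorem}

\paragraph{What this result gives.}
The radius in \cite{Peng} is a sum of three terms, of which \eqref{eq:radius}
is the largest. The parent margin there is a constant minus a multiple of
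$\rho_N$, and subtracting such a multiple only weakens \eqref{eq:diam}. The
original form of the bound therefore follows.

\subsection{The minimax theorem}

Let $\mathfrak H_\alpha$ be the class of Borel, nonempty, compact-valued
confidence sets with coverage at least $1-\alpha$ throughout $\mathfrak P(s)$.
Define
\[
\mathcal R_{N,T}(s)=\inf_{\widehat C\in\mathfrak H_\alpha}\
\sup_{\xi\in\mathfrak P(s)}\E_\xi\diam(\widehat C).
\]

\begin{theorem}[Main theorem; Theorem 6.5 of \cite{Peng}]\label{thm:main}
Suppose $\alpha<1/2$. There are positive constants $c,c_G,c_S,C_G,C_S$ such
that, for all $N,T\ge1$ and $s\in(0,s_0]$,
\begin{equation}\label{eq:lower}
\mathcal R_{N,T}(s)\ge c\max\Bigl[\1\{I_G\le c_G\},\ s\1\{I_S\le c_S\},\
s\wedge\frac1{\sqrt N\,s^2}\Bigr].
\end{equation}
If $I_G>C_G$ and $I_S>C_S$, then
\begin{equation}\label{eq:rate}
\mathcal R_{N,T}(s)\asymp s\wedge\frac1{\sqrt N\,s^2},
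\end{equation}
and $\Chat$ attains this rate with any root-$N$ radii.
\end{theorem}

\paragraph{What this result gives.}
The statement covers the whole shell, with unknown centre, shape, orientation,
anchor, noise level and activation probability. The proof yields
$c_G=(1-2\alpha)^2$, $c_S=c_G/(4\lambda_\star^2)$, $C_G=16\chi^2$ and
$C_S=4\chi^2/c_D^2$.

\section{Why the exponents arise}\label{sec:why}

\subsection{Why a quadratic expansion suffices}

The log-density is a symmetric function of the children. Its quadratic Taylor
polynomial therefore depends on them only through $B_1$ and $B_2$, and the
remainder has gradient $O(s^2)$. Rotating the core through an angle $t$ fixes
$B_1$ and $B_2$ and moves the children by $O(st)$. The log-density changes by
$O(s^3t)$, so the divergence is $O(s^6t^2)$. An upper bound does not require
the value of the cubic term.

\subsection{Why the anchor can be removed first}

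The cubic of Section~\ref{sec:thought} has coefficients $O(s^{-3})$. A moment
error $\eta$ thus becomes an error $O(\eta/s^3)$ in barycentric coordinates
and $O(\eta/s^2)$ in position. In the block of $\sum_jd_j^{\otimes4}$ with all
four indices in $U$, moving the children by $\rho$ has effect $O(s^3\rho)$.
That block locates the anchor to within $O(\eta+s^3\rho)$. Even after
amplification by $s^{-2}$, the extra error is $O(s\rho)$, which is small
compared with $\rho$.

\section{Discussion}

Measuring orientation by the term $s^2\rho$ in \eqref{eq:delta} lets both
halves of the proof work directly with the positions of the atoms.

\paragraph{Scope.}
As in \cite{Peng}, the dimension is fixed, the scale is known, and optimality
holds up to constants. The restricted-orbit task theorem of that paper is a
separate result, which we neither use nor reprove.

\paragraph{Computation.}
Sample moments suffice because $\alpha_D$ is fixed. Median of means remains
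preferable when the dependence on $\alpha_D$ matters. We make no claim about
the cost of computing $\Chat$.

\appendix

\section{Complete proof of the main theorem}\label{app:main}

\subsection{Proof of the likelihood estimate}\label{app:lik}

\begin{proof}[Proof of Proposition~\ref{prop:two}(a)]
Put $\omega=1+\|y\|^2$. Regard $f(y)$ as a function of
$(z_1,\dots,z_q,a,\nu,p)$ on the compact convex set where $\|z_j\|\le1/2$,
$\|a\|\le1$, and $\nu,p$ lie in their intervals. This set does not depend on
$s$. Summing over active sets of positive probability, we have
\[
f=\sum_Je^{\phi_J},\qquad
\phi_J=\log\Pp(J)-\tfrac12\log\det(2\pi V_J)-\tfrac12y^\top V_J^{-1}y .
\]
Since $V_J\succeq\nu_-I_q$, each parameter derivative of $\phi_J$ is
$O(\omega)$. Derivatives of order $k$ therefore satisfy
$|\partial^kf|\le C_k\omega^kf$. A derivative of $\log f$ of order $k$ is a
linear combination of products of ratios $\partial^jf/f$ whose orders add up
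to $k$. Hence
\begin{equation}\label{eq:deriv}
|\partial^k\log f|\le C_k\omega^k\qquad(k\ge1).
\end{equation}

Fix $y,a,\nu,p$. By exchangeability, $\log f$ is symmetric in
$z_1,\dots,z_q$. So is its second-order Taylor polynomial $Q$ at the origin.
Thus, for a linear form $A_1$ and bilinear forms $A_2,A_3$ of norm
$O(\omega^2)$,
\begin{align*}
Q-Q(0)&=\sum_jA_1(z_j)+\sum_jA_2(z_j,z_j)+\sum_{i\ne j}A_3(z_i,z_j)\\
&=A_1(B_1)+\langle A_2-A_3,B_2\rangle+A_3(B_1,B_1).
\end{align*}
By \eqref{eq:deriv} with $k=3$, the remainder $\log f-Q$ has gradient
$O(s^2\omega^3)$ on the convex set $\max_j\|z_j\|\le C_0s$. Replacing $(z_j)$
by $(z_j')$ therefore changes $\log f$ by at most
\[
C\omega^3(\|\Delta B_1\|+\|\Delta B_2\|+s^2\rho).
\]
Replacing $(a,\nu,p)$ by $(a',\nu',p')$ then changes it by at most
$C\omega\delta$, by \eqref{eq:deriv} with $k=1$. This proves the pointwise
bound.

For $x,x'>0$, the mean value theorem gives $|x-x'|\le(x+x')|\log(x/x')|$.
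Consequently
\[
\KL(f_\theta\|f_{\theta'})+\KL(f_{\theta'}\|f_\theta)
=\int(f_\theta-f_{\theta'})\log\frac{f_\theta}{f_{\theta'}}
\le C\delta^2\int\omega^6(f_\theta+f_{\theta'})\le C\delta^2 ,
\]
because the covariances $V_J$ are uniformly bounded.
\end{proof}

\subsection{Matching two simplices}\label{app:match}

The barycentric coordinates of the simplex $z_j=b+Lv_j$ are the affine
functions
\[
\ell_i(z)=\frac1q+\frac{q-1}q\,v_i^\top L^{-1}(z-b),\qquad z\in U .
\]
They satisfy $\ell_i(z_j)=\1\{i=j\}$, $\sum_i\ell_i(z)=1$ and
$\sum_i\ell_i(z)z_i=z$. Since $b$ is the average of the $z_j$, the shell
conditions give
\begin{equation}\label{eq:bary}
|\ell_i(0)|\le C,\qquad\|\nabla\ell_i\|\le C/s .
\end{equation}

\begin{lemma}[Barycentric cubic]\label{lem:match}
If two simplices satisfy the first two conditions in \eqref{eq:shell}, then
\[
\rho\le C\bigl(\|\Delta B_1\|+s^{-1}\|\Delta B_2\|+s^{-2}\|\Delta B_3\|\bigr).
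\]
\end{lemma}

\begin{proof}
Put $E=\sum_{k=1}^3s^{-k}\|\Delta B_k\|$, so that the claim is $\rho\le CsE$.
Let $\ell'_m$ be the barycentric coordinates of the second simplex. For
$i\ne j$, the cubic $P=\ell_i\ell_j\ell'_m$ vanishes at every $z_l$ and at
every $z'_l$ with $l\ne m$. By \eqref{eq:bary}, its homogeneous part of degree
$k$ has coefficients $O(s^{-k})$. The constant terms cancel in the following
difference, so
\[
|\ell_i(z'_m)\ell_j(z'_m)|=\Bigl|\sum_lP(z'_l)-\sum_lP(z_l)\Bigr|\le CE .
\]
For each $m$ choose $i=i(m)$ with $\ell_i(z'_m)\ge1/q$. Then
$|\ell_j(z'_m)|\le CE$ for all $j\ne i$, and
\[
\|z'_m-z_i\|=\Bigl\|\sum_{j\ne i}\ell_j(z'_m)(z_j-z_i)\Bigr\|\le CsE .
\]
If $m\mapsto i(m)$ is a permutation, we are done. Otherwise two of the $z'_m$
are within $2CsE$ of each other. They are also at least $\kappa_-s$ apart, so
$E\ge c$. In that case $\rho\le2C_0s\le CsE$.
\end{proof}

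\subsection{Proof of the moment estimate}\label{app:mom}

\begin{proof}[Proof of Proposition~\ref{prop:two}(b)]
\emph{The code law and the noise.}
Let $\Sigma_k=\sum_{j=1}^nd_j^{\otimes k}$. Given $J$, the variable $x^\top Y$
is centred normal with variance $x^\top V_Jx$. Thus
$M_2[x,x]=\E(x^\top V_Jx)$ and
$K_4[x,x,x,x]=3\operatorname{Var}(x^\top V_Jx)$. Exchangeability gives
\[
M_2=\nu I_q+\Lambda_1\Sigma_2,\qquad
K_4=3\Lambda\Sigma_4+3(\Lambda_2-\Lambda_1^2)\Sigma_2^{\odot2}.
\]
In the Bernoulli case the double trace of $K_4$ is $3np(1-p)$. This determines
$p$ in a Lipschitz way, because $p_+<1/2$. In both cases
$\operatorname{tr}M_2=q\nu+n\Lambda_1$ then determines $\nu$, the first
identity determines $\Sigma_2$, and the second determines $\Sigma_4$. These
steps are Lipschitz, since $\Lambda_1$ and $\Lambda$ are bounded away from
zero. With $\eta=\|\Delta\Sigma_4\|$ we obtain
\begin{equation}\label{eq:nuis}
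|\Delta p|+|\Delta\nu|+\eta\le C(\|\Delta M_2\|+\|\Delta K_4\|).
\end{equation}

\emph{The anchor.}
By \eqref{eq:elem}, $\|a-a_0\|\le1/10$. Hence $a=d(z_n)$ for some $z_n\in U$
with $e_1^\top z_n\ge0.6$ and $\|z_n\|\le0.81$. Contract $\Sigma_4$ with $u$
in $4-k$ slots and project the other slots onto $U$. The result is
\[
W_k=\sum_{j=1}^nw(z_j)^{4-k}z_j^{\otimes k},\qquad
\|\Delta W_k\|\le\eta\qquad(1\le k\le4).
\]
The children contribute $O(s^3\rho)$ to $\Delta W_4$. So the tensor
$X=z_n^{\otimes4}$ satisfies $\|\Delta X\|\le\eta+Cs^3\rho$. The formula
$z_n=X[e_1,e_1,e_1,\cdot]/X[e_1,e_1,e_1,e_1]^{3/4}$ shows that $z_n$, and
hence $a$, is a Lipschitz function of $X$. Therefore
\begin{equation}\label{eq:anchor}
\|\Delta a\|\le C(\eta+s^3\rho).
\end{equation}

\emph{The children.}
For $k\le3$, the difference $W_k-B_k$ consists of the anchor term and the $q$
terms $(w(z_j)^{4-k}-1)z_j^{\otimes k}$. Each of the latter vanishes to order
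$k+2$ at the origin, so it is $Cs^{k+1}$-Lipschitz on $\|z_j\|\le C_0s$. Using
\eqref{eq:anchor} for the anchor term, we get
\begin{equation}\label{eq:Bk}
\|\Delta B_k\|\le C(\eta+s^3\rho+s^{k+1}\rho)\qquad(k=1,2,3).
\end{equation}
Lemma~\ref{lem:match} now gives $\rho\le C(s^{-2}\eta+s\rho)$. Take $s_0$ so
small that $Cs_0\le1/2$. Then $s^2\rho\le C\eta$, and
\eqref{eq:anchor}--\eqref{eq:Bk} bound $\|\Delta a\|$, $\|\Delta B_1\|$ and
$\|\Delta B_2\|$ by $C\eta$. Together with \eqref{eq:nuis}, this proves (b).
\end{proof}

\subsection{Proof of measurability, coverage and the diameter bound}

\begin{proof}[Proof of Theorem~\ref{thm:honest}]
\emph{Measurability.}
Retention is a closed condition jointly in $\xi$ and the statistic
$(\widehat M_2,\widehat K_4,\bar Z)$. Since $\mathfrak P(s)$ is compact and
$\vartheta$ is continuous, $\Chat$ is compact. Let $F$ be a closed set of
targets. Projection along a compact factor preserves closedness. So the values
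of the statistic for which some retained $\xi$ has $\vartheta(\xi)\in F$ form
a closed set. Taking $F$ to be the whole space shows that the fallback event
is Borel. Thus $\{\Chat\cap F\ne\varnothing\}$ is Borel for closed $F$, and by
countable unions for open $F$. This is the usual criterion for Borel
measurability of a random compact set \cite[\S12.C]{Kechris}.

\emph{Coverage.}
The true $\xi$ is retained when $\theta\in\Khat$ and $\|\bar Z-\mu\|\le\tau$.
The first event depends only on the training sample and has probability at
least $1-\alpha_D$. The second is independent of that sample and has
probability at least $1-\alpha_T$. This proves \eqref{eq:cover}.

\emph{Radius.}
Two members of $\Khat$ have $\|\Delta M_2\|+\|\Delta K_4\|\le4\epsilon_N$, so
$\delta\le C\epsilon_N$ by Proposition~\ref{prop:two}(b). Also $\rho$ and
$\|\Delta P_a\|$ are $O(s)$ throughout the shell. This gives
\eqref{eq:radius}.

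\emph{Margins.}
For $x\in\R^q$ put $y=\sum_jx_j(u+z_j)$. Then
$x_i=\ell_i(0)u^\top y+(\nabla\ell_i)^\top y$, so $\|y\|\ge cs\|x\|$ by
\eqref{eq:bary}. Since $d_j=u+z_j+O(s^2)$, for small $s_0$ we obtain
\begin{equation}\label{eq:sing}
\Bigl\|\sum_{j\le q}x_jd_j\Bigr\|\ge c_Ds\|x\| .
\end{equation}
The unit vector $h=(u-e_1)/\sqrt2$ is orthogonal to $a_0$. For small $s_0$,
every dictionary in the shell therefore satisfies
\begin{equation}\label{eq:h}
h^\top d_j\ge1/\sqrt2-2C_0s\ge0.6\quad(j\le q),\qquad
\gamma_+|h^\top a|\le\gamma_+C_as\le0.1\,r\beta_- .
\end{equation}
So every fine mean is at distance at least $m_G$ from every separated mean.

\emph{Diameter.}
Take two retained parameters, labelled so that the identity attains $\rho$.
Their means are within $2\tau$ of each other. There are three cases.
\begin{itemize}
\item Both are separated, or both are fine with $S=S'$. By \eqref{eq:elem} and
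\eqref{eq:radius}, the targets are within $2\rho_N$.
\item Both are fine and $S\ne S'$. The targets are within $4C_0s$. Extended by
zeros, the coefficient vectors satisfy $\|x-x'\|\ge\sqrt2\beta_-$. By
\eqref{eq:sing},
\[
2\tau\ge\Bigl\|\sum_j(x_j-x_j')d_j\Bigr\|-\Bigl\|\sum_jx_j'(d_j-d_j')\Bigr\|
\ge\sqrt2c_D\beta_-s-2r\beta_+\rho_N ,
\]
so $2\tau\ge m_S$.
\item One is fine and the other is separated. The targets are within $1$, and
$2\tau\ge m_G$.
\end{itemize}
The fallback has diameter zero. This proves \eqref{eq:diam}.
\end{proof}

\subsection{Proof of the minimax bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.}
If $I_G>16\chi^2$, then $2\tau<m_G$, and the last term of \eqref{eq:diam}
vanishes. If $I_S>4\chi^2/c_D^2$, then $2\tau<c_D\beta_-s$. The middle term
can then be nonzero only if $(\sqrt2-1)c_D\beta_-s\le2r\beta_+\rho_N$, in
which case it is $O(\rho_N)$. Hence $\diam(\Chat)\le C\rho_N$ for every
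realization.

With root-$N$ radii, $\rho_N\le C\{s\wedge(\sqrt N\,s^2)^{-1}\}$ for
$N\ge N_0$. This also holds for $N<N_0$, since then $\rho_N\le Cs$ and
$(\sqrt N\,s^2)^{-1}\ge s/\sqrt{N_0}$. Finally $\Chat\in\mathfrak H_\alpha$ by
Theorem~\ref{thm:honest}.

\emph{Lower bound.}
We use the standard two-point argument for honest sets (compare \cite{Low}).
Put $c_G=(1-2\alpha)^2$, and suppose the joint data laws at $\xi$ and $\xi'$
have $\KL\le c_G/2$. Pinsker's inequality $\TV\le\sqrt{\KL/2}$
\cite[\S2.4]{Tsybakov} gives $\TV\le(1-2\alpha)/2$. Under $\xi$, any
$\widehat C\in\mathfrak H_\alpha$ then contains both targets with probability
at least $1-2\alpha-\TV\ge(1-2\alpha)/2$. So $\mathcal R_{N,T}(s)$ is at least
$(1-2\alpha)/2$ times the distance between the two targets.

Fix $p$ and $\nu$, and take $\sigma=\sigma_+$. The joint divergence is
\[
\KL=N\KL(f_\theta\|f_{\theta'})+T\|\Delta\mu\|^2/(2\sigma_+^2).
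\]
Let $\xi$ have the core dictionary with $R=I_U$, support $S=\{1,\dots,r\}$,
and all coefficients equal to $\beta_-$. We compare it with three
alternatives.

\begin{enumerate}[leftmargin=*,label=\textbf{Pair \arabic*.}]
\item Keep the dictionary and take the separated mean with
$\gamma=a_0^\top\mu$, which Assumption~\ref{ass} allows. Then
$\|\Delta\mu\|\le\|\mu\|\le r\beta_-$, so $\KL\le I_G/2$. The targets are at
least $0.6$ apart, since $\dpr([d_j],[a_0])\ge h^\top d_j$ and \eqref{eq:h}
holds. This gives the first term of \eqref{eq:lower}.

\item Keep the dictionary and replace the index $1\in S$ by $q$. Then
$\|\Delta\mu\|\le2\lambda_\star\beta_-s$, so $\KL\le2\lambda_\star^2I_S$.
Distinct $v_j$ are at least $\sqrt2$ apart, so by \eqref{eq:elem} the targets
are at least $\lambda_\star s$ apart. This gives the second term, with
$c_S=c_G/(4\lambda_\star^2)$.

\item The vector $\bar v=\sum_{j\in S}v_j$ is orthogonal to $v_1-v_2$. Since
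$\dim U\ge3$, some plane in $U\cap\bar v^\perp$ contains $v_1-v_2$. Let $R_t$
rotate this plane through the angle $t\in(0,1/2]$ and fix its orthogonal
complement. Take $L'=\lambda_\star sR_t$, with the same support and
coefficients. The mean
\[
\beta_-\Bigl(r\sqrt{1-\lambda_\star^2s^2}\,u+\lambda_\star sR_t\bar v\Bigr)
\]
does not depend on $t$. Neither do $B_1=0$ and
$B_2=\lambda_\star^2s^2\frac q{q-1}I_U$. Hence
$\delta=s^2\rho\le\lambda_\star s^3t$, and Proposition~\ref{prop:two}(a) gives
$\KL\le CNs^6t^2$.

The projection of $v_1$ onto the plane has length at least
$\|v_1-v_2\|/2\ge1/\sqrt2$. Thus $t/2\le\|R_tv_1-v_1\|\le t$, and
$\|R_tv_1-v_j\|\ge\sqrt2-t\ge t/2$ for $j\ne1$. By \eqref{eq:elem} the targets
are at least $cst$ apart. Choose $t=c'\min\{1,(\sqrt N\,s^3)^{-1}\}$, with
$c'\le1/2$ so small that $\KL\le c_G/2$. This gives the third term.
\end{enumerate}
This proves \eqref{eq:lower}. With the upper bound, it also proves
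\eqref{eq:rate}.
\end{proof}

\section{Technical detail: the remaining training geometry}
\label{app:geometry}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
(i) Let $\Psi(y)=(y^{\otimes2},y^{\otimes4})$. By Cauchy--Schwarz,
\[
\|\Delta\E\Psi\|\le
H\Bigl\{\int\|\Psi\|^2(\sqrt{f_\theta}+\sqrt{f_{\theta'}})^2\Bigr\}^{1/2}
\le CH .
\]
Hence $\|\Delta M_2\|+\|\Delta K_4\|\le CH$. Proposition~\ref{prop:two} and
the inequality $H^2\le\KL$ \cite[\S2.4]{Tsybakov} give
\begin{equation}\label{eq:chord}
c\delta^2\le H^2\le\KL\le C\delta^2 .
\end{equation}
It remains to show $\delta\asymp\delta_F$. We have
$\|\Delta B_3\|\le Cs^2\rho$, while Lemma~\ref{lem:match} gives
$s^2\rho\le C\sum_{k\le3}\|\Delta B_k\|$. So replacing $s^2\rho$ by
$\|\Delta B_3\|$ changes $\delta$ by at most a constant factor. Up to fixed
factors, $(B_1,B_2,B_3)$ are the raw moments of the children, and
$(b,G_2,G_3)$ are their mean and central moments. Each triple is a fixed
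polynomial function of the other, and both are bounded. With \eqref{eq:elem}
for the anchor, this gives $\delta\asymp\delta_F$.

(ii) Apply Lemma~\ref{lem:match}, with $\kappa_+$ in place of $C_0$, to the
centred simplices $(Lv_j)$ and $(L'v_j)$. The power sums of $(Lv_j)$ are $0$,
$\frac q{q-1}G_2$ and $G_3$. Restoring the centres adds at most
$\|\Delta b\|$.

(iii) On the core,
$\delta=s^2\rho=\lambda_\star s^3\min_\pi\max_j\|(R-R'\Pi_\pi)v_j\|$. The
$v_j$ span $U$, so \eqref{eq:chord} gives the claim.

(iv) By \eqref{eq:deriv}, the second parameter derivatives of $\sqrt f$ are
$O(\omega^2\sqrt f)$, and so are uniformly bounded in $L^2$. Taylor's formula
with integral remainder gives differentiability in quadratic mean. Along a
smooth path in the shell with Fisher information $\mathcal I$ at $t=0$, it
follows that $H(f_{\theta_t},f_{\theta_0})/|t|\to\sqrt{\mathcal I}/2$.

The children are distinct, so the identity attains $\rho$ for small $t$.
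Divide $H\asymp\delta$ by $|t|$, let $t\to0$, and use $B_1=qb$ and
$B_2=qbb^\top+\frac q{q-1}G_2$. The result is
\begin{equation}\label{eq:fisher}
\sqrt{\mathcal I}\asymp|\dot p|+|\dot\nu|+\|\dot a\|+\|\dot b\|
+\|\dot G_2\|+s^2\|\dot L\| .
\end{equation}
For the stated path, $\dot G_2=sR(AG+GA)R^\top$ and $\dot L=R(A+sG\Omega)$.
The eigenvalues of $G$ lie in $[\kappa_-,\kappa_+]$, so diagonalizing $G$
shows that $\|AG+GA\|\asymp\|A\|$. Since $s\le1$, the last two terms of
\eqref{eq:fisher} have sum $\asymp s\|A\|+s^3\|\Omega\|$. Minimizing over $A$
and the other velocities proves (iv).

(v) By linearity we may take $\|\Omega\|=1$. The score
$\psi_s=\partial_t\log f_{s,Re^{t\Omega}}|_{t=0}$ is smooth in $s\in[0,s_0]$,
and $|\partial_s^4\psi_s|\le C\omega^5$ by \eqref{eq:deriv}.
Proposition~\ref{prop:two}(a) gives $|\psi_s|\le Cs^3\omega^3$. The Taylor
coefficients of orders $0,1,2$ in $s$ therefore vanish, and
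\[
\psi_s=s^3\varphi+O(s^4\omega^5),\qquad|\varphi|\le C\omega^3 .
\]
Also $|\log(f_{s,R}/f_0)|\le Cs\omega$ by \eqref{eq:deriv}. With
$g_{R,\Omega}=\varphi f_0$, we obtain
\[
\psi_sf_{s,R}=s^3g_{R,\Omega}+O(s^4\omega^5e^{Cs_0\omega}f_0).
\]
Since $f_0$ has Gaussian tails, $\int\omega^{10}e^{2Cs_0\omega}f_0\le C$ for
small $s_0$. This proves the expansion.

If $g_{R,\Omega}=0$, then $\mathcal I=\int\psi_s^2f_{s,R}=O(s^8)$. But the
core path lies in the shell, so \eqref{eq:fisher} gives
$\mathcal I\asymp s^6$. This is a contradiction as $s\to0$.

Finally, suppose $\Lambda=0$. Then almost surely $V_J$ equals $\nu I_q$ or
$\nu I_q+\lambda_n\Sigma_2$. On the core,
$\Sigma_2=q(1-\lambda_\star^2s^2)P_u+B_2+P_{a_0}$ does not depend on $R$. So
neither does the density, and $g_{R,\Omega}=0$.
\end{proof}

\end{document}
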